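# Robust sizing of a stand-alone energy system with several battery types: lower bounds for the recourse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Billionnet, Costa and Poirion showed that the worst-case fuel consumption of a stand-alone system with one battery, under budgeted demand uncertainty, can be computed in polynomial time. We study how far this extends to $n$ batteries with constant characteristics which may exchange energy. For fixed $n$, a dynamic program on dual prices solves the problem in polynomial time. With $T$ periods and a common rate of return, it also gives a linear formulation of size $O(T^{n+2})$ of the net demand profiles that never require fuel. We prove, without any complexity assumption, that the exponent cannot be brought below $n-3$. The same construction shows that deciding whether fuel is ever required is NP-complete, and W[2]-hard with parameter $n$. In these lower bounds the common rate of return depends on the instance and is close to 1. A second construction gives NP-completeness for unequal rates lying in any prescribed interval.

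# 1 Introduction

Energy systems with a large renewable share often combine storage technologies of different capacities, powers and losses. The robust sizing model of [3] has a single type of battery. Its recourse problem asks for the demand scenario that consumes the most fuel, and is solved there in $O(T^2)$ operations for $T$ periods.

Several works deal with neighbouring questions. In [1], dynamic programming is used to find worst scenarios for other problems with an uncertainty budget. In [2], the separation problem of two-stage robust network design is proved NP-hard on bipartite graphs, and tractable on totally ordered networks and arborescences. In [10], two-stage robust linear programming with uncertain right-hand sides is proved strongly NP-hard. In [12] and [13], heterogeneous stores are scheduled so as to minimize unserved energy, and conditions are given under which greedy rules are optimal.

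The hardness proofs of [2] and [10] use the freedom to choose a network or a constraint matrix. A battery bank does not offer this freedom directly. There is one bus, and a battery is described by four numbers that apply in every period. We know of no earlier hardness result for the recourse problem in this setting.

In this paper, we extend the polynomial result of [3] to any fixed number $n$ of batteries, and we prove limits on improving this extension. For lossless batteries, our algorithm takes time $2^n$ times a polynomial. For batteries with a common rate of return, its number of operations is $O(T^{n+2})$ for fixed $n$. When this rate is part of the input, the degree of the polynomial must grow with $n$ unless FPT = W[2], even if we only ask whether the value is zero. For linear formulations in which the net demand is a variable, we prove unconditionally that the best exponent lies between $n-3$ and $n+2$. None of the results uses the Exponential Time Hypothesis.

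In Sections 2 to 4 we describe the system, its dual and the robust model. In Section 5 we give the algorithm. In Sections 6 and 7 we build a bank that encodes a constraint satisfaction problem, and in Section 8 we deduce the lower bounds. In Section 9 we consider prescribed rates of return. Two proofs are placed in annexes.

# 2 System operation

Battery $i$ has a capacity $K_i$, a maximum charge $p_i$ and a maximum discharge $q_i$ per period, and a rate of return $\gamma_i\in(0,1]$. Omitting the index $i$, a *schedule* satisfies $e_0^b=0$ and, for $t=1,\dots,T$,

$$0\le e_t^{in}\le p,\qquad 0\le e_t^{out}\le q,\qquad e_t^b=e_{t-1}^b+e_t^{in}-e_t^{out}\in[0,K].$$

Its load is $e_t^b$ and its *output* is $s_t=\gamma e_t^{out}-e_t^{in}$. One battery may charge while another discharges. Simultaneous charge and discharge of the same battery can be cancelled without decreasing its output [3, Remark 1].

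Let $d_t$ be the *net demand*, that is, the demand minus the renewable production. It may be negative, and surplus energy may be discarded. With $u^+=\max(u,0)$, the generator must supply

$$F(d)=\min_{\text{schedules}}\ \sum_t\Big(d_t-\sum_i s_{it}\Big)^+ .$$

For $n=1$ this is the model of [3].

# 3 The problem without uncertainty

For $\lambda,\mu\in\mathbb R^T$, with $\mu_{T+1}=0$, summation by parts gives

$$\lambda\cdot s=\sum_t\big[(\mu_t-\lambda_t)e_t^{in}+(\gamma\lambda_t-\mu_t)e_t^{out}+(\mu_{t+1}-\mu_t)e_t^b\big].\tag{1}$$

For battery $i$, this is at most

$$P_i(\lambda,\mu)=\sum_t\big[p_i(\mu_t-\lambda_t)^++q_i(\gamma_i\lambda_t-\mu_t)^++K_i(\mu_{t+1}-\mu_t)^+\big].$$

Equality holds exactly when each variable with a positive coefficient in (1) is at its upper bound, and each variable with a negative coefficient is zero. Linear programming duality gives

$$F(d)=\max\Big\{\lambda\cdot d-\sum_iP_i(\lambda,\mu_i):\ \lambda,\mu_1,\dots,\mu_n\in[0,1]^T\Big\}.\tag{2}$$

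The restriction on $\mu_i$ is harmless, since truncating it to $[0,1]$ increases no term of $P_i$. We call $\lambda_t$ and $\mu_{it}$ *prices*.

Let $V$ contain $0$ and all products in $(0,1]$ of the distinct rates of return, each raised to an integer power between $-T$ and $T$. Thus $|V|\le1+(2T+1)^n$. For a common rate we have $|V|\le T+2$, and for lossless batteries $|V|=2$.

**Proposition 1.** *The maximum in (2) is attained with all prices in $V$.*

*Proof.* The hyperplanes $\mu_{it}=\lambda_t$, $\mu_{it}=\gamma_i\lambda_t$ and $\mu_{it}=\mu_{i,t+1}$ divide the box into cells on which the objective is linear. Take an optimal vertex of a cell, and join two positive prices when one of these equations links them.

Every connected component contains a price equal to 1. Otherwise it could be scaled slightly while preserving all tight equations. A simple path from that price visits each $\lambda_t$ at most once. Each visit changes the exponent of each rate by at most one, and the other edges change no exponent. □

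# 4 A robust model

The data are a nominal net demand $D$, deviations $\Delta\ge0$ and an integer budget $\bar\delta\le T$. As in [3], the recourse problem is to compute

$$\bar F(D)=\max\Big\{F(d):\ d_t=D_t+\delta_t\Delta_t,\ \delta\in[0,1]^T,\ \sum_t\delta_t\le\bar\delta\Big\}.$$

Since $F$ is convex, the maximum is attained at a binary $\delta$. A period is *uncertain* if $\Delta_t>0$. Our constructions have at least $\bar\delta$ uncertain periods. As $F$ is nondecreasing, it then suffices to consider *full scenarios*, which select exactly $\bar\delta$ of them.

We study three objects.

- The problem FUEL asks whether $\bar F(D)>0$. It belongs to NP, with $\delta$ as a certificate.
- For a given bank, $\Delta$ and $\bar\delta$, the *safe set* is $\mathcal S=\{D:\bar F(D)=0\}$. A *linear formulation* of $\mathcal S$ is a polyhedron that projects onto it. Its size is its number of inequalities.
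- The sizing problem $RP$ chooses bounded integer numbers of turbines, panels and elements of each battery type. It minimizes the linear investment cost plus the cost of the fuel $\bar F$. A set of $x$ elements of type $i$ acts as one battery $(xK_i,xp_i,xq_i,\gamma_i)$.

# 5 Solving the recourse problem

**Theorem 1.** *The value $\bar F(D)$ can be computed in $O(n^2T(\bar\delta+1)|V|^n)$ arithmetic operations, and $\mathcal S$ has a linear formulation of size $O(nT(\bar\delta+1)|V|^n)$. For fixed $n$, $RP$ is solvable in polynomial time.*

*Proof.* We build an acyclic graph whose states record the period, the budget already spent and a vector $\mu\in V^n$ of battery prices. An arc for period $t$ chooses $\delta_t\in\{0,1\}$ and $\lambda$, spends $\delta_t$, and has length

$$\lambda(D_t+\delta_t\Delta_t)-\sum_i\big[p_i(\mu_i-\lambda)^++q_i(\gamma_i\lambda-\mu_i)^+\big].$$

This is piecewise linear in $\lambda$, so only the values $0$, $1$, $\mu_i$ and $\mu_i/\gamma_i$ lying in $[0,1]$ are needed.

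Between periods, the coordinates of $\mu$ are updated one at a time. Coordinate $i$ follows either an ascending chain through $V$, losing $K_i$ times each increment, or a descending chain with arcs of length zero. The initial and final prices are free. The graph has $O(nT(\bar\delta+1)|V|^n)$ arcs. By (2) and Proposition 1, its longest path has length $\bar F(D)$.

The graph does not depend on $(D,K,p,q)$, and its lengths are linear in these data. Using node potentials, the condition $\bar F\le z$ is therefore a linear system with one inequality per arc. Taking $z=0$ describes $\mathcal S$. Substituting the design variables expresses $RP$ as a mixed-integer program with $n+2$ integer variables. For fixed $n$, it has polynomial size and is solvable in polynomial time [9]. □

# 6 Linking time periods with two batteries

We first use two large batteries to impose fixed price ratios on many periods. There are five kinds of periods: surplus periods $\mathsf L$, peak periods $\mathsf H$, and *ordinary* periods $\mathsf X,\mathsf Y,\mathsf Z$. A *block* is a sequence

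$$(\mathsf L\,\mathsf X^{\nu_0}\,\mathsf H\,\mathsf Y\,\mathsf Z)\ \cdots\ (\mathsf L\,\mathsf X^{\nu_{M-1}}\,\mathsf H\,\mathsf Y\,\mathsf Z)\ (\mathsf L\,\mathsf X^{\nu_M}\,\mathsf H),\qquad 2\le\nu_h\le8,$$

where $M\ge0$ may depend on the block. The parentheses delimit *steps* $0,\dots,M$. In step $h$, the periods $\mathsf X$ and $\mathsf Z$ have *level* $h$, and $\mathsf Y$ has level $h+1$. We write $j(t)$ and $h(t)$ for the block and the level of an ordinary period $t$. The horizon is a prefix $\mathsf L^{T_0}\mathsf H$, with $T_0\ge2$, followed by blocks.

All batteries have rate of return $\gamma$. Their characteristics $(K,p,q)$ are:

- $(8W,8W,4W)$ for battery $A$;
- $(8W,4W,8W)$ for battery $B$;
- $(K_i,1,11)$, with $0<K_i\le T_0$, for the other batteries $i\in I$, called *registers*.

In the *reference schedule*, $A$ and $B$ store $4W$ and $8W$ in the prefix and are emptied at its peak. In each step their loads then change as follows, in units of $W$. The amount for $\mathsf X^\nu$ is shared equally among its periods.

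| | $\mathsf L$ | $\mathsf X^\nu$ | $\mathsf H$ | $\mathsf Y$ | $\mathsf Z$ |
|---|---|---|---|---|---|
| $A$ | $+8$ | $-2$ ($-4$ in the last step) | $-4$ | $+1$ | $-3$ |
| $B$ | $+4$ | $+3$ ($+4$ in the first step) | $-8$ | $+1$ | $0$ |

Both are empty at the end of each block. Let $s^0$ be their total output.

The net demand is $-(12W+|I|)$ in periods $\mathsf L$ and $\gamma(12W+11|I|)$ in periods $\mathsf H$. In ordinary periods it is $s_t^0+\tilde d_t$, where the *residual demand* $\tilde d$ will be chosen later.

Let $n_L$ be the total number of steps, and put $\rho_i=K_i-10n_L-11$. Given a price $\pi_j$ for each block and a price $\mu_i$ for each register, set $\lambda_t=\pi_{j(t)}\gamma^{h(t)}$ and

$$\Phi(\pi,\mu)=\sum_t\lambda_t\tilde d_t-\sum_{i\in I}\rho_i\mu_i-\sum_{i\in I}\sum_t\big[(\mu_i-\lambda_t)^++11(\gamma\lambda_t-\mu_i)^+\big].\tag{3}$$

Here $t$ ranges over ordinary periods. The function $\Phi$ is positively homogeneous.

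**Proposition 2.** *If $F(d)=0$, then $\Phi(\pi,\mu)\le0$ for all $\pi,\mu\ge0$. The converse holds if*

$$\gamma^T\ge\tfrac12\qquad\text{and}\qquad W\ge8T^2\big(\max_t|\tilde d_t|+11|I|\big).\tag{4}$$

The proof is in Annex 1. For the first assertion, we extend $(\pi,\mu)$ to a solution of (2). For the second, we show that $A$ and $B$ can exchange energy between the ordinary periods of a block at the relative prices $\gamma^{h(t)}$.

# 7 Encoding a selection problem

An instance of the *selection problem* consists of positive integers $k,m,N,Q$ and relations

$$\mathcal R_{ij}\subseteq\{0,\dots,N-1\}\times\{0,\dots,Q-1\},\qquad 1\le i\le k,\quad 1\le j\le m.$$

A *solution* is a pair of vectors $(v,w)$ with $(v_i,w_j)\in\mathcal R_{ij}$ for all $i,j$. We will store $v_i$ in the price of a register and $w_j$ in the price of a block.

We take $\gamma=1-\varepsilon$ and write $\pi_j=1-\varepsilon a_j$ and $\mu_i=1-\varepsilon b_i$. To first order, the bracket in (3) is $\varepsilon\kappa(b_i-a_{j(t)}-h(t))$, where

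$$\kappa(u)=(-u)^++11(u-1)^+ .$$

By choosing the number of periods at each level, we turn sums of these terms into a quadratic plus a penalty for violating $\mathcal R_{ij}$. The uncertainty budget then cancels the quadratic part.

## 7.1 Blocks and uncertain periods

Let $I=\{0,\dots,k\}$ and $J=\{0,\dots,m+1\}$, with sizes $k'=k+1$ and $m'=m+2$. The bank has $n=k+3$ batteries. We introduce numbers $\xi_i\in[\xi_i^-,\xi_i^+]$ and $\eta_j\in[\eta_j^-,\eta_j^+]$ with the following ranges.

| $\xi_0$ | $\xi_i\ (i\ge1)$ | $\eta_0$ | $\eta_j\ (1\le j\le m)$ | $\eta_{m+1}$ |
|---|---|---|---|---|
| $[-3kQN,0]$ | $[0,3Q(N-1)]$ | $[0,0]$ | $[0,3(Q-1)]$ | $[-3mQ,0]$ |

For $i\ge1$ and $1\le j\le m$, put

$$U_{i0}=3Q\mathbb Z,\qquad U_{ij}=\{3Qv-3w:(v,w)\in\mathcal R_{ij}\}.$$

For all other pairs, put $U_{ij}=3\mathbb Z$. Consider the conditions

$$\sum_i\xi_i=\sum_j\eta_j=0,\qquad \xi_i-\eta_j\in U_{ij}\quad(i\in I,\ j\in J).\tag{5}$$

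Within the given ranges, they force $\xi_i=3Qv_i$ for $i\ge1$ and $\eta_j=3w_j$ for $1\le j\le m$, with integers $v_i,w_j$. Since $3Qv-3w$ determines $(v,w)$, these integers form a solution. Conversely, every solution satisfies (5) once $\xi_0$ and $\eta_{m+1}$ are chosen to balance the sums.

**Main blocks.** Set

$$R=100kQ(N+m),\qquad o_i=(2i+1)(R+2),\qquad M=2k'(R+2).$$

The intervals $[o_i-R-1,o_i+R+1]$ are disjoint and lie in $[1,M-1]$. Define $g_j:\mathbb Z\to\{0,1\}$ to be zero outside them. For $|u|\le R+1$, let $g_j(o_i+u)=0$ exactly when $u\in U_{ij}\cup(U_{ij}-1)$. Since $U_{ij}\subseteq3\mathbb Z$, for integers $|u|\le R$ the penalty

$$\varphi_{ij}(u)=g_j(o_i+u)+11g_j(o_i+u-1)$$

is zero if $u\in U_{ij}$, and lies in $[1,12]$ otherwise.

Each $j\in J$ has a *main block* with steps $0,\dots,M$, containing

$$n_{jh}=6+g_j(h-1)-2g_j(h)+g_j(h+1)\in[4,8]$$

ordinary periods of level $h$. Thus $\nu_h=n_{jh}-2$ for $0<h<M$, and $\nu_h=n_{jh}-1$ at the two ends.

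Let $\psi_j(u)=\sum_hn_{jh}\kappa(u-h)$. The second difference of $\kappa$ is 1 at 0, 11 at 1, and zero at all other integers. Hence, for integers $0\le u\le M$,

$$\psi_j(u)=\Theta(u)+g_j(u)+11g_j(u-1),\qquad \Theta(u)=3(M-u)(M-u+1)+33u(u-1).$$

The function $\psi_{ij}(u)=\psi_j(o_i+u)-\Theta(o_i)-\Theta'(o_i)u$ is convex and piecewise linear with integer breakpoints. It satisfies

$$\psi_{ij}(u)=36u^2+\varphi_{ij}(u)\qquad(u\in\mathbb Z,\ |u|\le R).\tag{6}$$

**Uncertain periods.** Each uncertain period receives a number $c_t$, which will determine $\Delta_t$.

- Register $i$ has $72m'(\xi_i^+-\xi_i^-)$ *short blocks* $\mathsf{LXXH}$. The first $\mathsf X$ of the $r$-th one is uncertain, with $c_t=-o_i-\xi_i^++(2r-1)/(144m')$.
- In main block $j$, we declare $72k'(\eta_j^+-\eta_j^-)$ ordinary periods uncertain. This is less than $4M$, so there are enough periods. The $r$-th one has $c_t=-\eta_j^++(2r-1)/(144k')$.

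The budget is $\bar\delta=72m'\sum_i\xi_i^++72k'\sum_j\eta_j^+$.

## 7.2 The first-order problem

Put $x_i=b_i-o_i$. For a short block $\alpha$ of register $i=i(\alpha)$, define

$$\Omega_\alpha=2\sum_{l\in I}\kappa(b_l-a_\alpha)+(b_i-a_\alpha)+2\sum_{l<i}(b_l-a_\alpha)-22\sum_{l>i}(b_l-a_\alpha-1).$$

For a full scenario $\delta$, define

$$\begin{aligned}G_\delta(a,b)={}&-\sum_{i\in I,\,j\in J}\psi_{ij}(x_i-a_j)-\sum_\alpha\Omega_\alpha-\sum_t\delta_t(a_{j(t)}+c_t)\\&+72m'\sum_{i\in I}\xi_i^+\big(x_i-\tfrac12\xi_i^+\big)+72k'\sum_{j\in J}\eta_j^+\big(a_j-\tfrac12\eta_j^+\big).\end{aligned}$$

By the choice of $\bar\delta$, this function is unchanged when a constant is added to all coordinates of $(a,b)$. Let $\omega=\omega(a,b)$ be the largest coordinate minus the smallest, and let $\Lambda=72k'm'$.

**Proposition 3.** *For all full scenarios $\delta$ and all real $(a,b)$, the following hold.*

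1. *$G_\delta\le0$ and $\omega\le4(M+|G_\delta|)$.*
2. *If $G_\delta(a,b)=0$, there is a solution $(v,w)$ with $a_j-a_0=3w_j$ for $1\le j\le m$. Every solution arises in this way from some $(\delta,a,b)$.*
3. *If there is no solution, then $G_\delta\le-\Lambda^{-2}$.*

*Proof.* If $\delta$ selects $z$ periods of register $i$, put $\xi_i=\xi_i^+-z/(72m')$. The sum of $c_t+o_i$ over these periods is at least

$$-z\xi_i^++\frac{z^2}{144m'}=36m'\big(\xi_i^2-(\xi_i^+)^2\big),$$

with equality when they are the first $z$. Define $\eta_j$ in the same way, with $k'$ in place of $m'$. The corresponding bound holds for the sum of $c_t$ in main block $j$. All these numbers lie in their ranges. Since $\delta$ is full, there is a number $\bar\xi$ with $\sum_i\xi_i=k'\bar\xi$ and $\sum_j\eta_j=-m'\bar\xi$.

Consider a short block $\alpha$ of register $i$, with uncertain period $t$, and put $u=b_i-a_\alpha$. The function $\kappa$ lies above each of its linear pieces, so $\Omega_\alpha\ge2\kappa(u)+u$. Hence

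$$\Omega_\alpha+\delta_ta_\alpha\ \ge\ \delta_tb_i+2\kappa(u)+(1-\delta_t)u\ \ge\ \delta_tb_i+(|u|-1)^+.$$

Writing $\Sigma=\sum_\alpha(|b_{i(\alpha)}-a_\alpha|-1)^+$, we obtain

$$G_\delta\le-\sum_{i,j}\psi_{ij}(x_i-a_j)+36m'\sum_i(2\xi_ix_i-\xi_i^2)+36k'\sum_j(2\eta_ja_j-\eta_j^2)-\Sigma.$$

Now let $r_{ij}=\xi_i-\eta_j-\bar\xi$. Direct expansion gives

$$\sum_jr_{ij}=m'\xi_i,\qquad\sum_ir_{ij}=-k'\eta_j,\qquad\sum_{i,j}r_{ij}^2=m'\sum_i\xi_i^2+k'\sum_j\eta_j^2-k'm'\bar\xi^2.$$

With $E_{ij}(u)=\psi_{ij}(u)-72r_{ij}u+36r_{ij}^2$, the bound becomes

$$G_\delta\le-\sum_{i,j}E_{ij}(x_i-a_j)-36k'm'\bar\xi^2-\Sigma.\tag{7}$$

By (6), $E_{ij}(u)=36(u-r_{ij})^2+\varphi_{ij}(u)$ at the integers of $[-R,R]$. Moreover $|r_{ij}|\le6kQN+3mQ\le R-2$. The slope of $E_{ij}$ is therefore at least 1 on $[R-1,R]$, and at most $-1$ on $[-R,-R+1]$. Since $E_{ij}$ is convex with integer breakpoints, we have three consequences:

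- $E_{ij}(u)\ge(|u|-R)^+$ for every real $u$.
- $E_{ij}(u)=0$ if and only if $u=r_{ij}\in U_{ij}$.
- If $r_{ij}\notin U_{ij}$, then $E_{ij}\ge\Lambda^{-2}$, because $\Lambda r_{ij}$ is an integer.

Thus (7) gives $G_\delta\le0$. It also gives $|b_i-a_j|\le M+|G_\delta|$ for $j\in J$, and $|b_{i(\alpha)}-a_\alpha|\le1+|G_\delta|$. Every coordinate is then within $2(M+|G_\delta|)$ of $a_0$, which proves 1.

If $G_\delta=0$, then $\bar\xi=0$ and $x_i-a_j=\xi_i-\eta_j\in U_{ij}$ for all $i,j$. Hence (5) holds and $a_j-a_0=\eta_j$. Conversely, given (5), select the first periods of each register and main block, in the numbers prescribed by $\xi$ and $\eta$. Set $x_i=\xi_i$, $a_j=\eta_j$ and $a_\alpha=b_{i(\alpha)}$. Since $b_{i+1}\ge b_i+1$, each $\Omega_\alpha$ vanishes. All the inequalities leading to (7) are then equalities, and $G_\delta=0$. This proves 2.

If there is no solution, then $\bar\xi\ne0$ or some $r_{ij}\notin U_{ij}$. As $\Lambda\bar\xi$ is an integer, (7) proves 3. □

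## 7.3 Capacities and demands

Collecting the affine terms, we write

$$G_\delta=c_0+\sum_i\rho_ib_i-\sum_j\sigma_ja_j-\sum_i\sum_t\kappa(b_i-a_{j(t)}-h(t))-\sum_t\delta_t(a_{j(t)}+c_t),\tag{8}$$

where $j$ now ranges over all blocks. This defines integers $c_0,\rho_i,\sigma_j$, independent of $\delta$, with $\sum_i\rho_i-\sum_j\sigma_j=\bar\delta$.

In agreement with Section 6, set $K_i=\rho_i+10n_L+11$ and $T_0=\max_iK_i$. A main block contributes $\Theta'(o_i)=72o_i-6M-36\ge-6M$ to $\rho_i$. A short block contributes at least $-2$, and the remaining term $72m'\xi_i^+$ is nonnegative. Hence $K_i\ge11$. Counting the periods gives

$$T=O\big(k^2Qm(N+m)\big).\tag{9}$$

We keep the freedom to subtract from $G_\delta$ an affine function $\ell(a)=\ell_0+\sum_{j=1}^m\ell_j(a_j-a_0)$. The nominal residual demand is zero except in the first $\mathsf X$ of each block $j$, where it is $\sigma_j$ with the following additions:

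- in main block $j\in\{1,\dots,m\}$, add $\ell_j$;
- in main block $0$, add $\varepsilon(c_0-\ell_0)-\sum_{j=1}^m\ell_j$.

For uncertain periods, set $\Delta_t=1-\varepsilon(c_t-h(t))$. Finally, let

$$C_0=|c_0-\ell_0|+(M+1)^2\Big(12k'T+\sum_{t\text{ uncertain}}\big(1+|c_t-h(t)|\big)\Big).$$

We always take $\varepsilon\le1/(2C_0)$, so that these deviations are positive and $\gamma^T\ge1/2$. We then choose $W$ to satisfy (4) in every scenario. Let $\Phi_\delta$ denote (3) in scenario $\delta$.

Call $(a,b)$ *normalized* if its smallest coordinate is 0 and $\varepsilon\omega\le1$. Up to scaling, every nonzero $(\pi,\mu)\ge0$ equals $(1-\varepsilon a,1-\varepsilon b)$ for a normalized $(a,b)$.

**Proposition 4.** *For every full scenario and every normalized $(a,b)$,*

$$\big|\Phi_\delta(1-\varepsilon a,1-\varepsilon b)-\varepsilon\big(G_\delta(a,b)-\ell(a)\big)\big|\le\varepsilon^2C_0(1+\omega).$$

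*Proof.* Let $e=\varepsilon^2(M+1)^2(1+\omega)$. For $0\le h\le M+1$,

$$\big|(1-\varepsilon a_j)\gamma^h-1+\varepsilon(a_j+h)\big|\le\varepsilon^2(h^2+a_jh)\le e.$$

Each bracket in (3) is therefore within $12e$ of $\varepsilon\kappa(b_i-a_{j(t)}-h(t))$. Since $0\le1-\lambda_t\le\varepsilon(a_{j(t)}+h(t))$, each product $\lambda_t\Delta_t$ is within $(1+|c_t-h(t)|)e$ of $1-\varepsilon(a_{j(t)}+c_t)$. Replacing $\varepsilon(c_0-\ell_0)\pi_0$ by $\varepsilon(c_0-\ell_0)$ costs at most $\varepsilon^2|c_0-\ell_0|\omega$.

The other terms are exact. The terms of order zero add up to $\sum_j\sigma_j+\bar\delta-\sum_i\rho_i=0$. By (8), those of order one add up to $\varepsilon(G_\delta-\ell)$. □

# 8 Lower bounds

## 8.1 Complexity of the recourse problem

**Theorem 2.** *FUEL is NP-complete, and W[2]-hard with parameter $n$. This holds even when all batteries have the same rate of return, given in the input, and all data have polynomially bounded numerators and denominators.*

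*Proof.* Deciding whether a graph has a dominating set of size at most $k$ is NP-complete, and W[2]-complete with parameter $k$ [6]. Take $N=m$ equal to the number of vertices, and $Q=k$. Let $(v,w)\in\mathcal R_{ij}$ when $w\ne i-1$ or vertex $v+1$ dominates vertex $j$. A solution lists $k$ vertices and names a dominating one for each $j$. It exists exactly when the dominating set does.

Use the construction with the constant function $\ell=-1/(2\Lambda^2)$ and $\varepsilon=1/\lceil20M\Lambda^2C_0\rceil$.

Suppose there is a solution. Proposition 3 gives a zero of some $G_\delta$ with $\omega\le4M$, which we translate so that it is normalized. By Proposition 4,

$$\Phi_\delta\ge\varepsilon\Big(\frac1{2\Lambda^2}-5M\varepsilon C_0\Big)>0.$$

Hence $\bar F(D)>0$ by Proposition 2.

Suppose there is no solution. Then $|G_\delta|\ge\Lambda^{-2}$ everywhere, and so $1+\omega\le9M\Lambda^2|G_\delta|$. It follows that

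$$G_\delta-\ell\le\frac{G_\delta}2\le-\frac{1+\omega}{18M\Lambda^2}.$$

By Proposition 4, $\Phi_\delta<0$ at every normalized point, for every full scenario. Hence $\bar F(D)=0$ by Proposition 2.

We have $n=k+3$. With $W$ the least integer satisfying (4), the numbers $T$, $C_0$, $1/\varepsilon$ and $W$ are polynomially bounded, and so are the data. □

**Remark 1.** An approximation within any finite factor distinguishes zero from a positive value. Thus no such approximation of $\bar F$ runs in polynomial time unless P = NP. None runs in time $f(n)$ times a polynomial, with $f$ computable, unless FPT = W[2]. The same holds for the optimal value of $RP$: allow one element of each type and one panel, all at zero cost, and let the panel supply the negative net demands. For lossless batteries, in contrast, Theorem 1 gives time $2^n$ times a polynomial for the recourse problem.

## 8.2 Size of linear formulations

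The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices whose sum is that matrix. We use two standard facts.

First, suppose a polyhedron has a linear formulation of size $r$. Then any matrix of slacks of valid inequalities at points of the polyhedron has nonnegative rank at most $r+1$ [11]. Indeed, by Farkas' lemma each slack is a nonnegative combination of the $r$ slacks of the formulation and of the constant 1.

Second, the matrices of given dimensions and nonnegative rank at most $r$ form a closed set. This follows by normalizing one factor of each rank-one term and using compactness.

Consider words $v$ of $\bar k\ge2$ digits in base $N_0\ge2$. A *literal* is a pair (position, digit). Let $\mathcal L$ be the set of literals, and $\mathcal L_v$ the set of the $\bar k$ literals that are true for $v$.

**Proposition 5.** *For fixed $\bar k$, the matrix with entries $f_S(v)=(|S\cap\mathcal L_v|-1)^2$, where $S\subseteq\mathcal L$, has nonnegative rank $\Omega\big((N_0/\ln N_0)^{\bar k}\big)$.*

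Bounds of this kind and their method of proof are due to [4] and [8]. Annex 2 gives a proof of this version.

**Theorem 3.** *Fix $n\ge4$ and $c<n-3$. For infinitely many $T$, there are $n$ batteries with a common rate of return, deviations $\Delta$ and a budget $\bar\delta$ such that every linear formulation of $\mathcal S$ has size at least $T^c$. The rate of return depends on $T$.*

*Proof.* Let $k=n-3$, and choose an integer $\beta\ge2$ with $k\beta/(\beta+2)>c$. Put $N=N_0^\beta$. We read $(v_1,\dots,v_k)$ as a word of $\bar k=k\beta$ digits.

Take $Q=3$ and one index $j$ for each ordered pair $(l,l')$ of literals, so that $m=(\bar kN_0)^2$. We impose three requirements:

- if $w_j=0$, then $l$ is false;
- if $w_j=1$, then $l$ is true and $l'$ is false;
- if $w_j=2$, then both are true.

Each literal depends on a single $v_i$, so these requirements can be written as relations $\mathcal R_{ij}$. By (9), $T=O(N_0^{\beta+2})$.

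Every $v$ extends to exactly one solution, with $w_j=[l]+[l][l']$, where $[l]$ is the truth value of $l$. For $l=l'$ this gives $w_j=2[l]$. Hence every quadratic polynomial in the truth values, and in particular $f_S$, is an affine function of $w$. Substituting $w_j=(a_j-a_0)/3$ gives an affine function $\ell^S(a)$. By Proposition 3, it is nonnegative at every zero of every $G_\delta$.

Fix $\theta>0$. We claim that there are $\tau,c_1>0$ such that

$$G_\delta-\tau(\ell^S+\theta)\le-c_1(1+\omega)\qquad\text{for all }S,\delta,a,b.\tag{10}$$

There are finitely many pairs $(S,\delta)$, and we may assume that the smallest coordinate of $(a,b)$ is 0. On the closed set where $\ell^S\le-\theta/2$, the function $G_\delta$ has no zero. By Proposition 3(1) and compactness, it is at most $-c_2(1+\omega)$ there, for some $c_2>0$. Since $|\ell^S|=O(1+\omega)$, a small $\tau$ gives (10) on this set. Elsewhere the left side of (10) is at most $-|G_\delta|-\tau\theta/2$, and Proposition 3(1) completes the proof of the claim.

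Let $D^S$ be the nominal demand built with $\ell=\tau(\ell^S+\theta)$, using the same $\varepsilon$ and $W$ for all $S$. The bank, the deviations and the budget are then independent of $S$. For small $\varepsilon$, (10) and Propositions 2 and 4 give $D^S\in\mathcal S$.

Let $\mathcal S'$ be the section of $\mathcal S$ on which the demands in periods $\mathsf L$ and $\mathsf H$ are those of Section 6. A formulation of $\mathcal S$ gives one of $\mathcal S'$ of the same size. For each $v$, fix a corresponding zero $(\delta^v,a^v,b^v)$ with smallest coordinate 0. It is normalized for small $\varepsilon$. The inequality

$$\Phi_{\delta^v}(1-\varepsilon a^v,1-\varepsilon b^v)\le0$$

is affine in $D$, and valid on $\mathcal S'$ by the first assertion of Proposition 2. By Proposition 4, its slack at $D^S$ is $\varepsilon\tau(f_S(v)+\theta)+O(\varepsilon^2)$.

Divide these slacks by $\varepsilon\tau$. Choosing first $\theta$ and then $\varepsilon$ small makes the resulting matrix arbitrarily close to $(f_S(v))$, without changing $T$. By closedness, its nonnegative rank is then at least that of $(f_S(v))$. Every formulation of $\mathcal S$ therefore has size $\Omega((N_0/\ln N_0)^{k\beta})$. This exceeds $T^c$ for large $N_0$. □

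# 9 Other rates of return

The preceding constructions use very small losses. If the batteries may have different rates of return, hardness also holds near any given value, such as the value $0.85$ used in [3]. The proof embeds a transportation problem in the bank. Its combinatorial part is a known reduction from cliques to violations of Hall's condition (see [7]).

**Theorem 4.** *Fix rationals $0<\gamma^-<\gamma^+\le1$. FUEL is NP-complete when $n$ is part of the input and all rates of return lie in $[\gamma^-,\gamma^+]$, even with polynomially bounded numerators and denominators.*

*Proof.* We ask whether a graph contains a clique of size $c\ge4$. Put $\bar\delta=c(c-1)/2$. We may assume that the graph has more than $c$ vertices and at least $\bar\delta$ edges.

The *suppliers* are the vertices and $\bar\delta-c-1$ extra elements. Let $S\ge\bar\delta$ be their number. The *customers* are the edges and one sink. An edge is adjacent to its two ends and to all extra suppliers. The sink is adjacent to every supplier.

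A nonempty set of $e\le\bar\delta$ edges spanning $z$ vertices violates Hall's condition exactly when $e-z\ge\bar\delta-c$. This implies $z\le c$. Since $e-z\le z(z-3)/2$, it then forces $z=c$ and $e=\bar\delta$. Thus the clique exists if and only if some $\bar\delta$ edges cannot be matched to suppliers.

The horizon consists of a dummy period, the suppliers, the customers and another dummy period. Let $\gamma^0=(\gamma^-+\gamma^+)/2$, and let $C$ be a large constant integer. Put $\pi_t=\lfloor\gamma^0CT\rfloor+t$ up to the last supplier, and $\pi_t=CT+t$ afterwards. These integers increase strictly, and $\pi_u/\pi_v\in[\gamma^-,\gamma^+]$ for every supplier $u$ and customer $v$.

For each adjacent pair $(u,v)$, install a battery with

$$\gamma=\pi_u/\pi_v,\qquad p=(T-v)\pi_v,\qquad q=(u-1)\pi_v,\qquad K=Tp.$$

Its *base schedule* charges $p$ in every period before $u$ and discharges $q$ in every period after $v$. It ends empty. Apply (1) with $\lambda=\pi$ and $\mu_t=\pi_u$ for all $t\le T$. The schedules maximizing $\pi\cdot s$ are exactly the base schedule plus a charge $y$ at $u$ and a discharge $y$ at $v$, where $0\le y\le\min(p,q)$. Writing $f_{uv}=\pi_uy$, this addition changes the output by $-f_{uv}/\pi_u$ at $u$ and by $f_{uv}/\pi_v$ at $v$. All values $f_{uv}\in[0,1]$ are allowed.

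Let $s^0$ be the total base output. Set $D_t=s_t^0-1/\pi_t$ for suppliers, $D_t=s_t^0+(S-\bar\delta)/\pi_t$ for the sink, and $D_t=s_t^0$ otherwise. Set $\Delta_t=1/\pi_t$ for edges and $\Delta_t=0$ otherwise.

Every full scenario satisfies $\pi\cdot d=\pi\cdot s^0$, the largest value the bank can attain. Serving it without fuel therefore requires every battery to maximize $\pi\cdot s$ and every demand to be met exactly. This is possible if and only if there is a flow $f\ge0$ in which each supplier sends 1, each selected edge receives 1, the other edges receive 0, and the sink receives the rest. Such a flow exists exactly when the selected edges can be matched. Hence $\bar F(D)>0$ if and only if the clique exists. □

# 10 Conclusion

The polynomial result of [3] extends to every fixed number of battery types, but not to an arbitrary number unless P = NP. With a common rate of return given in the input, the degree of the polynomial must grow with $n$ unless FPT = W[2]. For linear formulations of the safe set, the best exponent lies between $n-3$ and $n+2$. This last bound concerns formulations in which the net demand varies, and it is not a running-time bound for arbitrary algorithms.

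Theorems 2 and 3 need a common rate of return that approaches 1, and Theorem 4 needs unequal rates. We have not proved a lower bound for a common rate fixed in advance.

# Annex 1. Proof of Proposition 2

**First assertion.** Suppose $\Phi(\pi,\mu)>0$. By scaling, assume that all $\pi_j$ and $\mu_i$ are at most $\gamma$. Extend $\lambda$ by 0 on periods $\mathsf L$ and by 1 on periods $\mathsf H$. In step $h$ of block $j$, give $A$ and $B$ the following prices, where $y=\pi_j\gamma^h$.

| | $\mathsf L$ | $\mathsf X$ | $\mathsf H$ | $\mathsf Y$ | $\mathsf Z$ |
|---|---|---|---|---|---|
| $\lambda$ | $0$ | $y$ | $1$ | $\gamma y$ | $y$ |
| $\mu_A$ | $0$ | $\gamma y$ | $\gamma y$ | $\gamma y$ | $\gamma y$ |
| $\mu_B$ | $y$ | $y$ | $\gamma$ | $\gamma y$ | $\gamma y$ |

In the prefix both prices are zero, except that $\mu_B=\gamma$ at the peak.

The price of $A$ rises only after a period $\mathsf L$ of a block, when $A$ is full. It falls only at the end of a step, when $A$ is empty. The price of $B$ rises only just before a peak, when $B$ is full. It falls only just after a peak, when $B$ is empty.

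In (1), a flow can have a positive coefficient only for the discharge of $A$ at a peak or the charge of $B$ in a period $\mathsf L$ of a block. Both flows are maximal in the reference schedule. All its other nonzero flows have coefficient zero. Hence $P_A+P_B=\lambda\cdot s^0$.

Give register $i$ the price 0 in the first $T_0$ periods and $\mu_i$ afterwards. There are $n_L+1$ peaks, so

$$P_i=K_i\mu_i+n_L\mu_i+11(n_L+1)(\gamma-\mu_i)+\sum_{t\text{ ordinary}}\big[(\mu_i-\lambda_t)^++11(\gamma\lambda_t-\mu_i)^+\big].$$

The objective of (2) at these prices is exactly $\Phi(\pi,\mu)$. Thus $F(d)>0$.

**Converse.** Suppose $\Phi\le0$ for all $\pi,\mu\ge0$. Consider register flows in ordinary periods, subject only to their power limits, and put $z_t=\tilde d_t-\sum_{i\in I}s_{it}$. The maximum over these flows of

$$-\sum_t\pi_{j(t)}\gamma^{h(t)}z_t+\sum_i\mu_i\Big(\rho_i-\sum_t(e_{it}^{out}-e_{it}^{in})\Big)$$

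is $-\Phi(\pi,\mu)\ge0$. By Farkas' lemma, there are flows with

$$\sum_{t:\,j(t)=j}\gamma^{h(t)}z_t\le0\quad\text{for every block }j,\qquad\sum_t(e_{it}^{out}-e_{it}^{in})\le\rho_i\quad\text{for every }i.\tag{11}$$

Complete the schedule of each register by filling it in the prefix, discharging 11 at every peak, and charging 1 in every period $\mathsf L$ of a block. At most 11 periods separate two consecutive peaks, so the load never exceeds $K_i$. For the same reason, and because the horizon ends with a peak, the load after the initial filling is never below the final load. The final load is nonnegative by (11). The schedule is therefore feasible.

With the reference schedule for $A$ and $B$, the demand is now met in periods $\mathsf L$ and $\mathsf H$. It remains to add at least $z_t$ to their output in each ordinary period.

List the ordinary periods of a block step by step, in the order $\mathsf X,\dots,\mathsf X,\mathsf Z,\mathsf Y$. For consecutive periods $t,t'$ of this list and $\theta$ of either sign, we can change the outputs by $\theta\gamma^{-h(t)}$ and $-\theta\gamma^{-h(t')}$ respectively:

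- For a pair $\mathsf X,\mathsf X$ or $\mathsf X,\mathsf Z$, move discharge of $A$ from one period to the other.
- For a pair $\mathsf Z,\mathsf Y$, change the discharge of $A$ at $\mathsf Z$ and its charge at $\mathsf Y$ by the same amount.
- For a pair $\mathsf Y,\mathsf X$, move charge of $B$ from one period to the other.

Each operation changes two flows and the loads between them, by at most $2|\theta|$ since $\gamma^T\ge1/2$. In the reference schedule, all these flows and loads are at distance at least $W/4$ from their bounds.

For each pair $t,t'$, take $\theta$ to be the sum of $\gamma^{h(u)}z_u$ over the periods $u$ of the list up to $t$. This adds exactly $z_t$ in every period except the last. By (11), it adds at least $z_t$ in the last. Each $|\theta|$ is at most $T(\max_t|\tilde d_t|+11|I|)$, and there are at most $T$ operations. By (4), no flow or load changes by more than $W/4$. The modified schedules are feasible, and $F(d)=0$. □

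# Annex 2. Proof of Proposition 5

In this annex we write $k$ for $\bar k$ and $N$ for $N_0$. Expectations are over a uniformly random $S\subseteq\mathcal L$. Suppose

$$f_S(v)=\sum_{s=1}^r\alpha_s(v)q_s(S),\qquad\alpha_s,q_s\ge0,\qquad\mathbb E\,q_s=1.$$

We may assume $r\le N^k$. Since $f_S(v)\le k^2$, we have $\sum_s\alpha_s(v)\le k^2$ and $\alpha_s(v)\max q_s\le k^2$. Put $\eta=1/(2^{k+1}k^2)$, and call $s$ *flat* if $\max q_s\le r/\eta$.

For $C\subseteq\mathcal L$, let $\chi_C(S)=(-1)^{|C\cap S|}$ and $\hat q_s(C)=\mathbb E[q_s\chi_C]$. Let $J_s$ be the union of all sets $C$ with $|C|\le k$ and $\hat q_s(C)\ge\eta$.

**Each $\mathcal L_v$ is contained in $J_s$ for some flat $s$.** For $Z\subseteq\mathcal L_v$, let

$$\bar q_s(Z)=\mathbb E[q_s\mid S\cap\mathcal L_v=Z]=\sum_{C\subseteq\mathcal L_v}\hat q_s(C)\chi_C(Z).$$

Then $\sum_s\alpha_s(v)\bar q_s(Z)=(|Z|-1)^2$ and $0\le\bar q_s\le2^k$. At $Z=\emptyset$, the indices that are not flat contribute at most $2^kk^2\eta=1/2$. Hence some flat $s$ has $\alpha_s(v)>0$ and $\bar q_s(\emptyset)\ge1/(2k^2)$.

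For each $l\in\mathcal L_v$, the identity at $Z=\{l\}$ forces $\bar q_s(\{l\})=0$. Therefore

$$\frac1{2k^2}\le\bar q_s(\emptyset)-\bar q_s(\{l\})=2\sum_{C\subseteq\mathcal L_v,\ l\in C}\hat q_s(C).$$

One of these $2^{k-1}$ coefficients is at least $\eta$, so $l\in J_s$.

**For flat $s$, the set $J_s$ is small.** This is the argument of Chang's lemma [5]. Among the sets defining $J_s$, choose a maximal family $C_1,\dots,C_p$ that is linearly independent over $\mathbb F_2$. Its union is $J_s$, and the $\chi_{C_i}$ are independent uniform signs. Jensen's inequality for the density $q_s$ gives

$$e^{p\eta^2}\le\mathbb E\Big[q_s\exp\Big(\eta\sum_i\chi_{C_i}\Big)\Big]\le\frac r\eta(\cosh\eta)^p\le\frac r\eta e^{p\eta^2/2}.$$

Thus $|J_s|\le kp\le2k\eta^{-2}\ln(r/\eta)=O(\ln N)$.

Each such $J_s$ contains $O((\ln N)^k)$ of the $N^k$ sets $\mathcal L_v$. Hence $r=\Omega((N/\ln N)^k)$. □

# References

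[1] Agra, A., Santos, M. C., Nace, D., & Poss, M. (2016). A dynamic programming approach for a class of robust optimization problems. *SIAM Journal on Optimization*, *26*, 1799–1823.

[2] Atamtürk, A., & Zhang, M. (2007). Two-stage robust network flow and design under demand uncertainty. *Operations Research*, *55*, 662–673.

[3] Billionnet, A., Costa, M.-C., & Poirion, P.-L. (2016). Robust optimal sizing of a hybrid energy stand-alone system. *European Journal of Operational Research*, *254*, 565–575.

[4] Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, *63*(4), article 34.

[5] Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, *113*, 399–419.

[6] Downey, R. G., & Fellows, M. R. (1995). Fixed-parameter tractability and completeness I: Basic results. *SIAM Journal on Computing*, *24*, 873–921.

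[7] Gaspers, S., Kim, E. J., Ordyniak, S., Saurabh, S., & Szeider, S. (2012). Don't be strict in local search! *Proceedings of AAAI 2012*.

[8] Lee, J. R., Raghavendra, P., & Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC 2015*, 567–576.

[9] Lenstra, H. W., Jr. (1983). Integer programming with a fixed number of variables. *Mathematics of Operations Research*, *8*, 538–548.

[10] Minoux, M. (2011). On 2-stage robust LP with RHS uncertainty: complexity results and applications. *Journal of Global Optimization*, *49*, 521–537.

[11] Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, *43*, 441–466.

[12] Zachary, S. (2021). Scheduling and dimensioning of heterogeneous energy stores, with applications to future GB storage needs. arXiv:2112.00102.

[13] Zachary, S., Tindemans, S., Evans, M., Cruise, J., & Angeli, D. (2020). Scheduling of energy storage. arXiv:2006.16979.
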